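# Half a Bit per Neuron: The Largest Topological Entropy of Random Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network (DNN) with independent random layers is a random dynamical system. This paper asks how large its topological entropy can be made by tuning the activation function, the weight scale and the biases. For monotone activations and isotropic weights, which include the Gaussian and orthogonal ensembles, the answer is half a bit per neuron and per layer. More precisely, the entropy at width $d$ is at most $d\log_2\Lambda$ plus logarithmic terms, where $\Lambda$ is the largest Gaussian length of a rescaled graph of the activation, and monotonicity forces $\Lambda\le\sqrt2$. Staircase activations with orthogonal weights approach the half bit almost surely. With Gaussian weights, $\log_2\Lambda$ is the optimal constant in the annealed sense for every bounded activation with positive slope.

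## I. Introduction

A deep random network can pull nearby inputs apart at an exponential rate, which is one explanation for the expressive power of depth [2]. Li [1] proposed to measure this effect by the topological entropy of the layers, viewed as a random dynamical system, and related the entropy to the depth needed for classification. In [1], designed weights make the top Lyapunov exponent arbitrarily large. In the experiments with Gaussian weights, however, a larger variance eventually weakens the chaos. This suggests a question: *is there a limit to the entropy of a random layer, even if the activation function may be chosen freely?*

Several neighboring quantities have been studied. They include the entropy of semi-algebraic networks regarded as interval maps [3], the expected length distortion of ReLU networks [4], and the Lyapunov spectra of recurrent networks [5], [6]. The closest work counts the equilibria of Gaussian recurrent networks. Following [7], Stubenrauch et al. [8] derived the growth rate of their expected number, and Touboul [9] proved a variational formula for it. These results treat a given activation at a given gain. The general upper bound in [9] diverges with the gain, and so does the classical entropy bound, namely $d$ times the logarithm of the Lipschitz constant.

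We show that a limit exists, and we determine it. The entropy is controlled by one plane curve, the graph of the activation. If the graph is monotone, a neuron contributes at most half a bit per layer. We also find the exact limit when the ratio of the largest to the smallest slope is prescribed. In all statements the depth tends to infinity before the width.

Section II sets up the model, and Section III states the upper bound and two converses. Section IV draws consequences, and Section V lists what remains open. The theorems are proved in the appendices.

## II. System Model

We write $\log=\log_2$ and $E[P;A]=E[P\mathbf 1_A]$. The Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

### A. Random Layers

The network has width $d\ge3$ and layers
$$T_t(x)=\phi(W_tx+b_t),\qquad t=1,2,\dots,$$
where $\phi$ acts on each coordinate. Let $F_t=T_t\circ\dots\circ T_1$, with $F_0$ the identity, and let $J_t$ be the Jacobian matrix of $F_t$.

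**Assumption 1.**

- The activation $\phi$ is $C^1$, and $L=\sup|\phi'|$ is finite.
- The pairs $(W_t,b_t)$ are independent copies of a pair $(W,b)$ with $E\|W\|^d<\infty$.
- The weights are *isotropic*: $(UWV,b)$ has the law of $(W,b)$ for all orthogonal $U,V$.
- A fixed compact convex set $X$ satisfies $T_t(X)\subset X$ almost surely.

For bounded $\phi$, a cube serves as $X$. The law of the bias is arbitrary. We put $\ell_t=\max\{1,L\|W_t\|\}$ and $\ell=\ell_1$.

### B. Topological Entropy

A subset of $X$ is *small over $n$ layers* if its images under $F_0,\dots,F_{n-1}$ all have diameter at most $\epsilon$. Let $N_\epsilon(n)$ be the least number of such sets that cover $X$.

**Definition 1.** The topological entropy and the annealed entropy are
$$h=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{\log N_\epsilon(n)}{n},\qquad \bar h=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{\log EN_\epsilon(n)}{n}.$$

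The number $N_\epsilon(n)$ lies between the least sizes of $(n,\epsilon)$- and $(n,\epsilon/2)$-spanning sets, so $h$ is the entropy used in [1]. Markov's inequality and the Borel–Cantelli lemma give $h\le\bar h$ almost surely.

## III. The Largest Topological Entropy

We first attach a number to the activation function. We then show that it bounds the entropy, and that the bound cannot be improved.

### A. Gaussian Length

**Definition 2.** For $a,c>0$ and $u_0,y_0\in\mathbb R$, let
$$\mathcal L(a,c,u_0,y_0)=\int_{\mathbb R} e^{-\frac{a^2(u-u_0)^2+c^2(\phi(u)-y_0)^2}{2}}\sqrt{a^2+c^2\phi'(u)^2}\,\frac{du}{\sqrt{2\pi}}.\tag{1}$$
Let $\Lambda(\phi)$ be the supremum of $\mathcal L$ over the four parameters.

The integral (1) is the Gaussian-weighted length of the graph of $\phi$, after the two axes are shifted and stretched. The supremum with $a=c$ is the Colding–Minicozzi entropy of the graph [10], known from mean curvature flow. Letting $c\to0$ shows that $\Lambda(\phi)\ge1$.

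**Lemma 1.** *If $\phi$ is monotone, then $\Lambda(\phi)\le\sqrt2$. If $0<\sup\phi'\le\kappa\inf\phi'$, then*
$$\Lambda(\phi)\le\Lambda_\kappa:=\frac{\sqrt{2(1+\kappa)}}{1+\sqrt\kappa}.$$

*Proof.* In the second case the rescaled slopes lie in an interval $[t,\kappa t]$, and $\arctan\kappa t-\arctan t$ is largest at $t=\kappa^{-1/2}$. All tangents are therefore within the angle $\vartheta=\arctan\sqrt\kappa-\pi/4$ of one direction. In the first case this holds with $\vartheta=\pi/4$.

Let $p$ be the coordinate in that direction. It is strictly monotone along the curve, the length element is at most $dp/\cos\vartheta$, and the exponential factor is at most $e^{-p^2/2}$. Hence $\mathcal L\le1/\cos\vartheta$, which is the stated bound. ∎

### B. Upper Bound

Our main bound holds at every width. Appendix B contains its proof.

**Theorem 1.** *Under Assumption 1, almost surely,*
$$h\le\bar h\le d\log\Lambda(\phi)+7\log d+\log E\ell^3.\tag{2}$$
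*For monotone $\phi$, the first term on the right is at most $d/2$.*

**Remark 1.** The Lipschitz constant enters (2) without the factor $d$. The bound per neuron is thus $\log\Lambda(\phi)+o(1)$ whenever the weights and slopes are subexponential in $d$.

**Remark 2.** Designed weights obey no such bound. For $\phi(u)=u+\frac{\sin2\pi u}{4\pi}$ we have $\phi(u)-\phi(u+\frac12)+\frac12=\frac{\sin 2\pi u}{2\pi}$. A pair of neurons can therefore iterate $u\mapsto K\sin2\pi u$, whose entropy is at least $\log K$ for every positive integer $K$. With isotropic weights, the same activation is limited to $\log\Lambda_3\approx0.05$ bits per neuron.

### C. Sharpness

*1) Orthogonal Weights:* Both constants of Lemma 1 are optimal for the almost sure entropy, as we prove in Appendix C.

**Theorem 2.** *Let $1<\kappa<\infty$ and $\zeta>0$. There are a smooth activation with slopes in $[\kappa^{-1/2},\kappa^{1/2}]$ and a gain $g\in(0,1)$, both independent of $d$, with the following property. Let $W=gQ$ with $Q$ Haar orthogonal, let $b$ be independent of $Q$ and uniform on $[0,1]^d$, and let $X$ be the centered ball of radius $2\sqrt d/(1-g)$. Then Assumption 1 holds and, for all large $d$,*
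$$h\ge d(\log\Lambda_\kappa-\zeta)\quad\text{almost surely}.$$

**Remark 3.** Since $\Lambda_\kappa\to\sqrt2$, Theorems 1 and 2 answer our question. Over monotone activations and isotropic ensembles with $\log E\ell^3=o(d)$, the supremum of $\limsup_{d\to\infty}h/d$ is exactly $1/2$. With slope ratio at most $\kappa$, it is exactly $\log\Lambda_\kappa$.

*2) Gaussian Weights:* The Gaussian length is also the right constant for individual activations. This is shown in Appendix D.

**Theorem 3.** *Let $\phi$ be bounded and $C^1$, with $\phi'$ positive and bounded. Fix $a,c>0$, $u_0,y_0\in\mathbb R$ and $\zeta>0$. There is $g>0$ such that the network with activation $\phi-y_0$, all biases equal to $u_0$, and independent $\mathcal N(0,g^2/d)$ weights satisfies*
$$\bar h\ge d\,\big(\log\mathcal L(a,c,u_0,y_0)-\zeta\big)$$
*for all large $d$. Together with Theorem 1, this gives*
$$\sup_{g,u_0,y_0}\ \limsup_{d\to\infty}\ \bar h/d=\log\Lambda(\phi).$$

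## IV. Consequences

### A. Hyperbolic Tangent Function

The ensemble of [1] has $\phi=\tanh$, $b=0$ and independent $\mathcal N(0,\sigma^2)$ weights. For every $\sigma$, Theorem 1 gives
$$h\le d/2+O(\log d+\log(1+\sigma)).$$
For fixed $\sigma$, the Lipschitz bound is of order $d\log d$.

In the other direction, take $u_0=y_0=0$, $c=\sqrt{2/\pi}$ and $a\to0$ in Theorem 3. The graph tends to a step, and $\mathcal L\to\operatorname{erf}(1/\sqrt\pi)+e^{-1/\pi}=1.302\ldots$ The supremum over the gain of the annealed entropy per neuron therefore lies between $0.381$ and $0.5$ bits. The lower constant appears in [8] as the growth rate of equilibria at infinite gain.

### B. Lyapunov Exponents and Number of Layers

Fix an input $x\ne0$ in $X$. By inequality (5) in Appendix B and the Borel–Cantelli lemma, the sum of its positive Lyapunov exponents almost surely obeys the bound in (2).

Next, suppose that $D$ layers send $K$ inputs to outputs that are pairwise more than $\epsilon$ apart. Then $K\le N_\epsilon(D+1)$. For monotone $\phi$ and fixed $\epsilon$, it follows that almost surely, for all large $D$,
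$$D\ge\frac{\log K}{d/2+7\log d+\log E\ell^3+1}.$$

### C. Equilibria of Recurrent Networks

In [9, Theorem 1], the growth rate of the expected number of equilibria away from the origin, at gain $g$, is a supremum over densities $\nu$ and $\tau\ge0$ of
$$-\int\nu\ln\nu-\frac{\ln(2\pi g^2q)}2-\frac{\int u^2d\nu}{2g^2q}+\frac12\int\ln(1+\tau\phi'^2)\,d\nu-\frac{\tau}{2g^2},$$
where $q=\int\phi^2d\nu$. Write $\tau/(2g^2)$ as $\int\tau\phi^2/(2g^2q)\,d\nu$. Gibbs' inequality then bounds the expression by $\ln\Lambda(\phi)$. For monotone $\phi$ the rate is thus at most $\frac12\ln2$ at every gain, whereas the bound in [9, Corollary 2] grows like $\ln g$.

## V. Conclusions

Isotropic random layers with a monotone activation produce at most half a bit of topological entropy per neuron, and this constant is optimal. Two points remain open. For Gaussian weights we have proved sharpness only for the annealed entropy, and the almost sure entropy may be smaller. We have also not determined $\Lambda(\tanh)$, which we expect to equal the value of the step.

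## Appendix A: Two Elementary Inequalities

Let $e_k$ be the $k$-th elementary symmetric polynomial, and let $\bar e_k=e_k/\binom dk$.

**Lemma 2.** *For $D_1,\dots,D_d\ge0$, $\lambda>0$ and $\beta=k/d$,*
$$\bar e_k(D)\le(d+1)\lambda^k\prod_i(1-\beta+\beta D_i/\lambda).$$

*Proof.* The product is at least $(1-\beta)^{d-k}(\beta/\lambda)^ke_k(D)$. Since $k$ is a mode of the binomial law, $\binom dk\beta^k(1-\beta)^{d-k}\ge1/(d+1)$. ∎

**Lemma 3.** *Let $v$ be uniform on the sphere of radius $R\sqrt d$ in $\mathbb R^d$, and let $I$ be a set of $d-2$ indices. Let $y(v)=(y_i(v_i))_{i\le d}$ and $f_i\ge0$ be measurable. For all $\beta\in[0,1]$ and $\lambda>0$,*
$$E\Big[\prod_{i\in I}f_i(v_i);\,|y(v)|\le\lambda|v|\Big]\le2d\prod_{i\in I}\int f_i(z)\,e^{-\frac{(1-\beta)z^2+\beta y_i(z)^2/\lambda^2}{2R^2}}\frac{dz}{\sqrt{2\pi}R}.$$

*Proof.* The vector $(v_i)_{i\in I}$ is uniform on a ball, with density
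$$\Gamma(d/2)(\pi R^2d)^{-(d-2)/2}\le2d\,e^{-d/2}(2\pi R^2)^{-(d-2)/2}.$$
Here we used $\Gamma(t)\le e(t/e)^t$ for $t\ge1$. On the event in question, $\sum_{i\in I}[(1-\beta)v_i^2+\beta y_i^2/\lambda^2]\le R^2d$. Hence $e^{-d/2}$ is at most the product of the exponential factors. ∎

## Appendix B: Proof of Theorem 1

We bound the growth of $k$-dimensional volumes relative to the distance from the origin, and then count trajectories as in Ruelle's inequality [11]. Averaging over random rotations is familiar in dynamics, for example from [12]. Write $\Lambda=\Lambda(\phi)$, which we may assume finite. Matrices act on $k$-vectors through their exterior powers.

### A. One Layer

**Lemma 4.** *Let $1\le k\le d-2$ and $x\ne0$, and let $\xi$ be a simple unit $k$-vector. Let $(x',\xi')$ be the image of $(x,\xi)$ under a Haar orthogonal matrix. For every matrix $A$, vector $b$ and $\lambda>0$, with $S=\operatorname{diag}\phi'(x'+b)$,*
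$$E\big[|A\xi'|;\ |Ax'|\le\lambda|x|\big]\le\sqrt2\,\lambda^k,\tag{3}$$
$$E\big[|S\xi'|;\ |\phi(x'+b)|\le\lambda|x|\big]\le\sqrt2\,d^4\Lambda^d\lambda^k.\tag{4}$$

*Proof.* The plane of $\xi$ has an orthonormal basis in which $k-1$ vectors are orthogonal to $x$. Splitting the remaining vector gives $\xi=\cos\theta\,\xi_1+\sin\theta\,\xi_2$. Here $\xi_1,\xi_2$ are simple unit $k$-vectors, the plane of $\xi_1$ contains $x$, and the plane of $\xi_2$ is orthogonal to $x$. It suffices to treat these two cases, without the factor $\sqrt2$.

For (3), take $|x|=1$. By approximation and Fatou's lemma, we may take $A$ invertible.

In the first case, condition on the plane $H$ of $\xi'$. Then $x'$ is uniform on the unit sphere of $H$. The sector $\{tz:0\le t\le1,\ z\in H,\ |z|=1,\ |Az|\le\lambda\}$ is mapped into the ball of radius $\lambda$ in $AH$. Comparing volumes gives the bound $\lambda^k$.

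In the second case, condition on the $(k+1)$-space spanned by $x'$ and $\xi'$. Then $x'$ is uniform on its unit sphere, and $\xi'$ is the tangent plane at $x'$. The expectation is the area of the part of an ellipsoid inside the ball of radius $\lambda$, divided by the area of the unit sphere. This part lies on the boundary of a convex subset of the ball, so the ratio is at most $\lambda^k$.

For (4), condition on $x'$. The mean of $|S\xi'|^2$ is the normalized trace of $\wedge^kS^2$ over a subspace of dimension $\binom{d-1}{k-1}$ or $\binom{d-1}k$. It is therefore at most $d\,\bar e_k(S_1^2,\dots,S_d^2)$. Every set of $k$ indices lies in some set $I$ of size $d-2$. With $\beta=k/d$, Lemma 2 gives
$$E\big[|S\xi'|\,\big|\,x'\big]\le\sqrt{d(d+1)}\,\lambda^k\sum_I\prod_{i\in I}\sqrt{1-\beta+\beta S_i^2/\lambda^2}.$$
Apply Lemma 3 with $R=|x|/\sqrt d$ and $y_i(z)=\phi(z+b_i)$. The $i$-th integral is exactly
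$$\mathcal L\big(\sqrt{1-\beta}/R,\ \sqrt\beta/(\lambda R),\ b_i,\ 0\big)\le\Lambda.$$
Finally, $\sqrt{d(d+1)}\binom d2\,2d\le d^4$. ∎

### B. Many Layers

Suppose that $P,Y\ge0$, that $P\le K^k$, and that $E[P;Y\le\lambda]\le C\lambda^k$ for all $\lambda>0$, with $C\ge1$. Then $P=0$ almost surely on $\{Y=0\}$. Counting this event as zero, we have $E[PY^{1-k}]\le kCK$. This is trivial for $k=1$. For $k\ge2$ it follows by integrating $(k-1)\lambda^{-k}\min\{C\lambda^k,K^k\}$, splitting at $\lambda=K$.

By isotropy we may write $W_t=U_tA_tV_t$, where $U_t,V_t$ are independent Haar matrices, independent of $(A_t,b_t)$. Condition on all $(A_t,b_t)$, and apply the last observation first to (3) and then to (4). For $1\le k\le d-2$, layer $t$ multiplies the mean of $|\xi||x|^{1-k}$ by at most
$$\sqrt2\,k\|A_t\|\cdot\sqrt2\,kd^4\Lambda^dL\le d^7\Lambda^d\ell_t.$$
For $k\ge d-1$ we use $\|\wedge^kJ_m\|\le\|\wedge^{d-2}J_m\|\prod_{t\le m}\ell_t^2$. Put $G=d^7\Lambda^dE\ell^3$. Since $X$ is bounded, summing over $k$ and over the coordinate $k$-vectors gives, for each $c>0$,
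$$E\max_{0\le k\le d}\|\wedge^kJ_m(x)\|\le C_cG^m\qquad(x\in X,\ |x|\ge c),\tag{5}$$
with $C_c$ independent of $m$ and $x$.

### C. Counting Trajectories

Inequality (5) can fail at the origin, so trajectories that linger there are counted separately.

Fix $\epsilon$, and let $n_j=EN_\epsilon(j)$, which is finite because $E\ell^d<\infty$. Covers for consecutive blocks of layers can be pulled back and intersected, and their sizes are independent. Hence $n_{i+j}\le n_in_j$, and $\alpha=\lim_j j^{-1}\log n_j$ exists. We must show $\alpha\le\log G$, and we may assume $\alpha>0$.

Fix $\theta\in(0,1)$, and choose $p$ with $(2+(1-\theta)\log n_p)/p<\alpha$. By dominated convergence, there is $c>0$ such that $X\cap\{|x|\le c\}$ is covered, on average, by at most two sets that are small over $p$ layers. Fix $m$, and let $n$ be a multiple of $pm$. A time $t<n$ with $|F_t(x)|\le c$ is called a *visit* of $x$.

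*Inputs with at least $\theta n$ visits.* Some residue class modulo $p$ contains at least $\theta n/p$ visits. Cut the layers into blocks at the times of this class, and sum over the class and over its set of visits. These inputs are covered by an expected number of small sets at most
$$p\,n_p\cdot2^{n/p}\cdot2^{n/p}\cdot n_p^{(1-\theta)n/p}.$$
The growth rate of this number is less than $\alpha$.

*The other inputs.* Some residue class modulo $m$ contains fewer than $\theta n/m$ visits. Take a grid of cubes of side $\delta\le\epsilon/\sqrt d$. For a cube $B$, let $\nu(B)$ be the least number of pieces of $B\cap X$ such that each piece is small over $m$ layers and is mapped by $F_m$ into one cube. We always have $\nu(B)\le C\prod_{t\le m}\ell_t^d$, where $C\ge1$ depends only on $d$.

Suppose that $\sqrt d\,\delta\prod_{t\le m}\ell_t\le\epsilon$ and that $J_m$ varies by at most $1$ on each set $B\cap X$. For any $x\in B\cap X$, the image of $B\cap X$ then lies within $\sqrt d\,\delta$ of its linearization at $x$. Thus $\nu(B)\le C\max_k\|\wedge^kJ_m(x)\|$.

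For each realization, both conditions hold once $\delta$ is small. By (5) and dominated convergence, we can fix $\delta$ so that $E\nu(B)\le C'G^m$ for every cube that meets $X\cap\{|x|>c\}$, where $C'=CC_c+1$.

Cut the layers at the times of the residue class, and subdivide block by block. By independence, the expected number of pieces is at most a constant times
$$2^{n/m}\,(C'G^m)^{n/m}\,\big(C(E\ell^d)^m\big)^{\theta n/m}.$$

The first family has rate below $\alpha$, so the second has rate at least $\alpha$. Therefore
$$\alpha\le\log G+\theta\log E\ell^d+m^{-1}\log(2CC').$$
Let $m\to\infty$, and then $\theta\to0$. ∎

## Appendix C: Proof of Theorem 2

We reweight the inputs in favor of trajectories that meet the steep parts of a staircase. Pairs of such trajectories rarely stay close, which forces many small sets in any cover. The reweighting retains enough mass only while the measure is spread out, and rare layers destroy this property. A finite ladder of weaker weights restores it.

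The use of negative moments of the separation follows the analysis of two-point motions in [13]. The combination of a second moment with concentration goes back to [14].

### A. Activation and Weights

Let $M=\sqrt\kappa$, and fix $\eta\in(0,\frac14)$. Consider the zigzag with slope $M$ on a fraction $1/(M+1)$ of each unit interval and slope $1/M$ elsewhere. Mollifying it gives a smooth activation $\psi$ with
$$\psi(0)=0,\qquad\psi(u+1)=\psi(u)+1,\qquad1/M\le\psi'\le M.$$
We arrange that $\{\psi'=M\}$ and $\{\psi'=1/M\}$ each have mass at least $\frac12-\frac\eta2$ under the probability measure $\frac12(1+\psi')du$ on $[0,1]$. Since $|\psi(u)-u|\le1$, the ball $X$ is invariant.

For $1\le k\le d/2$, put
$$\beta=k/d,\qquad\omega=1-\beta+\beta\psi',\qquad w_k(u)=\bar e_k(\psi'(u_1),\dots,\psi'(u_d)).$$
Then $w_k\le M^k$, and $w_k$ has mean $1$ when $u$ is uniform modulo $\mathbb Z^d$. For $k=\lfloor d/2\rfloor$, the bound $\binom dk\ge2^d/(d+1)$ gives
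$$w_k(u)\le(d+1)\prod_i\frac{1+\psi'(u_i)}2.\tag{6}$$
Let $\mathcal T$ be the set of $u$ for which each of the values $M$ and $1/M$ occurs at least $(\frac12-\eta)d$ times among the slopes $\psi'(u_i)$.

For two states $x\ne x'$, put
$$R=\frac{g|x-x'|}{\sqrt d},\quad u=gQx+b,\quad v=gQ(x'-x),\quad\Gamma=\frac{|\psi(u+v)-\psi(u)|}{|v|}.$$
Then $v$ is uniform on the sphere of radius $R\sqrt d$, while $u$ modulo $\mathbb Z^d$ is uniform and independent of $v$. The layer changes $R$ to $g\Gamma R$, and $\Gamma\in[1/M,M]$.

**Lemma 5.** *There are $c_0\in(0,1)$ and $C>0$, depending only on $\psi$, such that for all $R>0$*
$$E[w_k(u)w_k(u+v)\Gamma^{-k}]\le d^Ce^{-c_0k/(1+R^2)},\tag{7}$$
$$E[w_k(u)w_k(u+v)]\le d^C\exp\big(d\beta^2M^2e^{-2\pi^2R^2}\big).\tag{8}$$
*If $d$ is large, $k=\lfloor d/2\rfloor$, and $R$ is small enough in terms of $d$ and $\psi$, then*
$$E[w_k(u)w_k(u+v)\Gamma^{-k};\,u\in\mathcal T]\le q_d:=d^CM^{8\eta d}\Lambda_\kappa^{-d}.\tag{9}$$

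*Proof.* If $P\ge0$ and $E[P;\Gamma\le\lambda]\le A\lambda^k$ for all $\lambda\in[1/M,M]$, then integration over $\lambda$ gives
$$E[P\Gamma^{-k}]\le A(1+2k\ln M).\tag{10}$$

For (7), apply Lemma 2 to $w_k(u)$ with parameter $1$, and to $w_k(u+v)$ with parameter $\lambda$. Bound two factors of the second product by $M^2$ each, and apply Lemma 3 given $u$. This yields
$$E[w_k(u)w_k(u+v);\Gamma\le\lambda]\le2d(d+1)^2M^4\lambda^kI^{d-2},$$
where
$$I=\int_0^1\omega(u)\int_{\mathbb R}\frac{\partial P}{\partial z}\,e^{-[(1-\beta)z^2+\beta Y^2]/2}\frac{dz}{\sqrt{2\pi}}\,du,$$
$$Y=\frac{\psi(u+Rz)-\psi(u)}{\lambda R},\qquad P=(1-\beta)z+\beta Y.$$
The map $z\mapsto P$ is an increasing bijection of $\mathbb R$, and
$$(1-\beta)z^2+\beta Y^2=P^2+\beta(1-\beta)(z-Y)^2.$$
Without the last term, $I$ would equal $1$. For $|z|\le1$ we have $|Y|,|P|\le M^2$, while $\omega$ and $\partial P/\partial z$ are at least $\frac12$. Hence, for some $c=c(M)>0$,
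$$1-I\ge c\beta\int_{-1}^1\int_0^1(z-Y)^2\,du\,dz.$$
Let $\hat\psi_j\ne0$, with $j\ne0$, be a Fourier coefficient of $\psi(u)-u$. The inner integral is at least the variance of $Y$ in $u$, and thus at least $4|\hat\psi_j|^2\sin^2(\pi jRz)/(MR)^2$. Integrating over $z$ gives $1-I\ge c_0\beta/(1+R^2)$. Now (7) follows from (10).

For (8), apply Lemma 2 with parameter $1$ to both weights. Then use Lemma 3 with its parameters $\beta,\lambda$ set to $0,M$. The role of $I$ is taken by the mean of $\omega(u)\omega(u+Rz)$ for uniform $u$ and standard normal $z$. By Parseval's identity, this mean is at most $1+\beta^2M^2e^{-2\pi^2R^2}$.

For (9), let $D_i=\psi'(u_i)$ and $\Gamma_0=|\operatorname{diag}(D)v|/|v|$. For small $R$ we have $w_k(u+v)\le2w_k(u)$ and $\Gamma^{-k}\le2\Gamma_0^{-k}$. By (6) and Lemma 3 with $\beta=\frac12$, for $\lambda\in[1/M,M]$,
$$w_k(u)\Pr(\Gamma_0\le\lambda\mid u)\le d^C\prod_{i=1}^d\frac{1+D_i}{\sqrt{2(1+D_i^2/\lambda^2)}}.$$
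A pair of entries $M$ and $1/M$ contributes at most $\lambda\Lambda_\kappa^{-2}$, because
$$(1+M^2\lambda^{-2})(1+M^{-2}\lambda^{-2})\ge\lambda^{-2}(M+1/M)^2.$$
If $u\in\mathcal T$, changing at most $2\eta d+1$ entries produces $k$ such pairs, and each change costs a factor at most $M^4$. The right side is therefore at most $d^CM^{8\eta d}\Lambda_\kappa^{-d}\lambda^k$, after enlarging $C$. Apply (10) to $\Gamma_0$, and integrate against the remaining factor $w_k(u)$. ∎

### B. One Step of the Ladder

Choose $\rho$ so large that $s=c_0/(10(1+64M^4\rho^2))$ satisfies
$$7M^3e^{-\pi^2\rho^2/M^2}\le s\le\eta^2/10.$$
Set $g=e^{-s}$ and $\delta=\min\{\frac12,s/\ln M\}$. Let $\beta_j=\frac12(1+\delta)^{j-J}$ for $1\le j\le J$, with $J$ so large that $14M^3\beta_1\le s$. None of these numbers depends on $d$. Put $k_j=\lfloor\beta_jd\rfloor$.

For a probability measure $\nu$ on $X$, define the energies
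$$a_j(\nu)=\iint(\rho/R)^{k_j}\,d\nu(x)\,d\nu(x').$$
The *level* of $\nu$ is the largest $j$ with $a_j(\nu)\le1$, or $0$ if there is none. By Jensen's inequality, $a_j\le1$ implies $a_l\le1$ for $l\le j$.

Let $\nu$ have finite energies and level $j$, and put $k=k_{\max\{j,1\}}$. Use the weight $w=w_k$ if $j<J$, and $w=w_k\mathbf 1_{\mathcal T}$ if $j=J$. Let $Z=\int w(gQx+b)\,d\nu(x)$, and let $\nu'$ be the image of $w\nu/Z$ under the layer. The layer is *good* if
$$Z\ge e^{-sk},\qquad a_l(\nu')\le e^{-sk}\max\{1,a_l(\nu)\}\quad\text{for }l\in\{j,j+1\}\cap[1,J].$$
Otherwise it is *bad*.

**Lemma 6.** *A layer is bad with probability at most $p_d$, where $p_d\to0$ does not depend on $\nu$.*

*Proof.* We begin with the mass. Let $Z_0=\int w_k\,d\nu$. Put $\tau=1$ if $j=0$, and $\tau=e^{-\pi^2\rho^2/M^2}$ otherwise. In both cases $7M^3\beta\tau\le s/2$. Put $H=d\beta^2M^2\tau^2$, which is at least a fixed positive multiple of $d$.

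If $j\ge1$, the pairs with $R\le\rho/M$ contribute at most $a_j(\nu)\le1$ to $EZ_0^2$, because for them $E[w_k(u)w_k(u+v)]\le M^k\le(\rho/R)^k$. Applying (8) to the remaining pairs, or to all pairs if $j=0$, gives $EZ_0^2\le1+d^Ce^H$.

Thus, with probability $1-o(1)$, the matrix $Q$ satisfies $E_bZ_0^2\le e^{2H}$. Fix such a $Q$. Since $E_bZ_0=1$, the Paley–Zygmund inequality gives
$$\Pr\nolimits_b(Z_0\ge\tfrac12)\ge\tfrac14e^{-2H}.\tag{11}$$

Let $\hat D$ be a slope vector $D$ with its $i$-th entry removed. Then
$$e_k(D)=e_k(\hat D)+D_ie_{k-1}(\hat D),\qquad ke_k(\hat D)\ge(d-k)M^{-1}e_{k-1}(\hat D).$$
Changing one bias $b_i$ therefore changes $\ln Z_0$ by at most $2M^2\beta$. By the bounded differences inequality [15], each one-sided deviation of size $t$ from $E_b\ln Z_0$ has probability at most $\exp(-t^2/(2dM^4\beta^2))$.

For $t=3M^3\beta\tau k$, this bound is $e^{-4.5H}$. Comparison with (11) gives $E_b\ln Z_0\ge-t-\ln2$ for large $d$. Hence $\ln Z_0\ge-2t-\ln2\ge-sk/2$ with probability $1-o(1)$.

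If $j=J$, then (6) and Hoeffding's inequality give $E(Z_0-Z)\le2(d+1)e^{-\eta^2d/2}$. So $Z_0-Z\le e^{-2sk}$ with probability $1-o(1)$. In all cases, $Z\ge e^{-sk}$ with probability $1-o(1)$.

We turn to the energies. For large $d$, the exponent $k'=k_l$ satisfies $k\le k'\le2k$ and $M^{k'-k}\le e^{2sk}$. We have
$$Z^2a_l(\nu')\le\iint w_k(u)w_k(u+v)\Big(\frac{\rho}{g\Gamma R}\Big)^{k'}d\nu\,d\nu.$$
If $R\le8M^2\rho$, then (7) bounds the mean of the integrand by
$$(\rho/R)^{k'}g^{-k'}M^{k'-k}d^Ce^{-10sk}\le(\rho/R)^{k'}e^{-5sk}.$$
If $R>8M^2\rho$, the mean is at most $M^k(8gM)^{-k'}\le4^{-k}\le e^{-5sk}$. By Markov's inequality, $Z^2a_l(\nu')\le e^{-4sk}(a_l(\nu)+1)$ with probability at least $1-e^{-sk}$. Dividing by $Z^2\ge e^{-2sk}$ gives the claim. ∎

### C. Iteration

Start from the uniform measure $\nu_0$ on $[-1,1]^d$, whose energies are finite. At a good layer, pass from $\nu$ to $\nu'$. At a bad layer, push $\nu$ forward with weight $1$. Call a layer *full* if it is good and is entered at level $J$.

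Let $f(a)=1+d^{-1}\ln a$ for $a>1$, and $f(a)=0$ otherwise. Any layer multiplies each energy by at most $e^{O(d)}$, so it raises $f(a_l)$ by at most a constant $C_1$. Put $c_1=s\beta_1/2$, choose $\theta\in(0,1)$ with $C_1\theta/(1-\theta)\le c_1/2$, and define
$$\Phi(\nu)=\sum_{l=1}^J\theta^lf(a_l(\nu)).$$

At a good layer entered at level $j<J$, the terms with $l\le j$ stay zero, and $f(a_{j+1})$ falls by at least $c_1$. Hence $\Phi$ falls by at least $\theta^Jc_1/2$. At a full layer $\Phi$ stays zero, and at a bad layer it rises by at most $1$.

By Lemma 6 and the law of large numbers for bounded martingale differences, bad layers almost surely have upper density at most $p_d$. Since $\Phi\ge0$, the layers that are not full have upper density at most
$$p_d\big(1+2/(\theta^Jc_1)\big)=o(1).$$

Define measures on the inputs as follows. Let $m_0=\nu_0$. Obtain $m_t$ from $m_{t-1}$ by multiplying by the weight used at layer $t$, and also by $\chi=(2M)^{-3d}$ if that layer is not full. The normalized image of $m_t$ under $F_t$ is the measure constructed above. The total mass $|m_n|$ therefore satisfies, almost surely,
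$$\liminf_n n^{-1}\ln|m_n|\ge-sd-o(d).\tag{12}$$

Let $k=\lfloor d/2\rfloor$, and take $\epsilon$ so small that (9) applies to states within distance $\epsilon$. Put
$$B_n=\iint\frac{\mathbf 1\{|F_t(x)-F_t(x')|\le\epsilon\text{ for all }t<n\}}{|F_n(x)-F_n(x')|^k}\,dm_n\,dm_n.$$
At any layer, the weight of a pair is at most $\mathbf 1_{\mathcal T}(u)w_k(u)w_k(u+v)+\chi^2M^d$. Since $\chi^2M^{2d}\le2^{-d}\le q_d$, inequality (9) gives $EB_{n+1}\le2g^{-k}q_d\,EB_n$. Almost surely, then,
$$\limsup_n n^{-1}\ln B_n\le\ln(2g^{-k}q_d).\tag{13}$$

Partition $X$ into $N_\epsilon(n+1)$ small Borel sets. The Cauchy–Schwarz inequality gives
$$|m_n|^2\le N_\epsilon(n+1)\,\epsilon^kB_n.\tag{14}$$
From (12)–(14), almost surely,
$$h\ge d\log\Lambda_\kappa-8\eta d\log M-3sd\log e-o(d).$$
Since $s\le\eta^2/10$, a small enough $\eta$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

We use (14) again, now only in expectation. Let $y(u)=c(\phi(u_0+u/a)-y_0)$. Choose $A$ so large that
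$$F=\int_{-A}^Ae^{-(u^2+y(u)^2)/2}\sqrt{1+y'(u)^2}\,\frac{du}{\sqrt{2\pi}}$$
satisfies $\log F>\log\mathcal L(a,c,u_0,y_0)-\zeta/2$. Let $\mu$ be the probability measure on $[-A,A]$ with density proportional to this integrand. Densities of this form describe the equilibria in [8], [9]. Put
$$\alpha=\int y^2d\mu,\qquad\beta=\int\frac{y'^2}{1+y'^2}\,d\mu\in(0,1),\qquad k=\beta d,\qquad g=\frac c{a\sqrt\alpha}.$$
After the state is multiplied by $c$, a layer becomes $x\mapsto y(Wx)$ with independent $\mathcal N(0,1/(\alpha d))$ weights. Below, $\eta$ is small, $d$ is large in terms of $\eta$, and constants $C$ depend on neither.

Let $\mathcal T$ consist of the $u\in[-A,A]^d$ for which the coordinate averages of $y^2$ and $y'^2/(1+y'^2)$ are within $\eta$ of $\alpha$ and $\beta$. For $x\in y(\mathcal T)$, the vector $Wx$ is centered Gaussian with covariance $(1+O(\eta))I$. Let $w_x$ be $\mathbf 1_{\mathcal T}$ times the density of $\mu^{\otimes d}$ relative to the law of $Wx$. Then
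$$Ew_x(Wx)\ge\tfrac12,\qquad w_x(u)\le e^{C\eta d-\alpha d/2}F^{-d}\prod_i\sqrt{1+y'(u_i)^2}.\tag{15}$$

Let $\Delta(x,x')$ be the distance from $x'$ to the line $\mathbb Rx$. For $x,x'\in y(\mathcal T)$ with $\Delta(x,x')>0$, put $u=Wx$, $u'=Wx'$ and $\Gamma=\Delta(y(u),y(u'))/\Delta(x,x')$. We claim that, for small $\epsilon$,
$$E\big[w_x(u)w_{x'}(u')\Gamma^{-k};\ |y(u)-y(u')|\le\epsilon\big]\le e^{C\eta d}F^{-d}.\tag{16}$$

Condition on $u\in\mathcal T$, and let $D_i=y'(u_i)$. The coordinates of $u'$ are then independent Gaussians of variance $\sigma^2=\Delta(x,x')^2/(\alpha d)$. Only points $u'$ in the box
$$\mathcal B=\prod_i\mathcal B_i,\qquad\mathcal B_i=\{z\in[-A,A]:|y(z)-y(u_i)|\le\epsilon\},$$
contribute. For small $\epsilon$ we have $e^{-\eta}\le y'/D_i\le e^\eta$ on $\mathcal B_i$.

Let $i_0$ maximize $|y(u_i)|$, and condition also on $u'_{i_0}$. If $\Gamma\le\lambda$, then $y(u')$ is within $r=\lambda\sigma\sqrt{\alpha d}$ of a multiple of $y(u)$. The coordinate $i_0$ confines that multiple to a fixed segment of length at most $2\sqrt d\,r$. So $y(u')$ is within $(1+1/d)r$ of one of at most $3d^{3/2}$ fixed points $p$.

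On $\mathcal B_i$ we have $|y(z)-p_i|\ge e^{-\eta}D_i|z-z_i|$, where $z_i$ minimizes the left side over $\mathcal B_i$. Apply Markov's inequality to $\mathbf 1_{\mathcal B}(u')\exp(-|y(u')-p|^2/(2\lambda^2\sigma^2))$, and evaluate the Gaussian integrals. This gives
$$\Pr(u'\in\mathcal B,\ \Gamma\le\lambda\mid u)\le e^{C\eta d+\alpha d/2}\prod_{i\ne i_0}(1+D_i^2/\lambda^2)^{-1/2}.$$
With (15), we obtain
$$E[w_{x'}(u')\Gamma^{-k};u'\in\mathcal B\mid u]\le e^{C\eta d}F^{-d}\int_0^\infty k\lambda^{-k-1}H(\lambda)\,d\lambda,$$
where
$$H(\lambda)=\prod_{i\ne i_0}(1-\pi_i+\pi_i\lambda^{-2})^{-1/2},\qquad\pi_i=\frac{D_i^2}{1+D_i^2}.$$

The $\pi_i$ stay away from $0$ and $1$, so $H(\lambda)\le C^d\min\{1,\lambda^{d-1}\}$. Since $0<\beta<1$, the integral outside $[\lambda_0,1/\lambda_0]$ is at most $1$ for some $\lambda_0>0$ independent of $\eta$ and $d$. Inside this interval, the weighted arithmetic–geometric mean inequality gives $H(\lambda)\le\lambda^{\sum\pi_i}$, and $|\sum_{i\ne i_0}\pi_i-k|\le\eta d+1$. The whole integral is thus at most $e^{C\eta d}$. Since $Ew_x(u)\le1$, the claim (16) follows.

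Let $m_0$ be the uniform probability measure on $y(\mathcal T)$, and obtain $m_n$ by multiplying the weights $w$ along each trajectory. Then $E|m_n|\ge2^{-n}$.

Let $B_n$ be the integral of $\Delta(F_n(x),F_n(x'))^{-k}$, with respect to $m_n\otimes m_n$, over the pairs that stay within $\epsilon$ at times $0,\dots,n$. We have $B_0<\infty$ because $k<d-1$, and (16) gives $EB_n\le B_0(e^{C\eta d}F^{-d})^n$.

Since $\Delta(x,x')\le|x-x'|$, inequality (14) holds here as well. One more use of the Cauchy–Schwarz inequality gives
$$4^{-n}\le(E|m_n|)^2\le\epsilon^k\,EN_\epsilon(n+1)\,EB_n.$$
Hence $\bar h\ge d\log F-C\eta d-2$, and a small enough $\eta$ proves the theorem. ∎
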